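# Neural Network Height Without Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines what the height of a nested ReLU network (NestNet) contributes when it is not allowed to create depth. Substituting all sub-network activations turns a NestNet into an ordinary ReLU network, whose number $L$ of ReLU layers we call the unfolded depth. We prove that NestNets with $n$ parameters, height $s$, and unfolded depth $L\ge2$ approximate the Hölder ball of any order $r>0$ on $[0,1]^d$ with optimal error of order
$$\big(n\,L\,s\ln(en/s)\big)^{-r/d}.$$
This holds in every $L^p$-norm, uniformly for $s_0\le s\le n$ and $L\le (en/s)^{cs}$, where $s_0$ and $c$ depend only on $r$ and $d$. Thus height and depth multiply. In particular, two ReLU layers attain the rate $n^{-2r/d}$, for which standard networks need almost $n$ layers. For $L=1$, the optimal error contains exactly one further term, $n^{-r/(d-1)}$, so one ReLU layer matches arbitrarily deep standard networks if and only if $d\le2$. The main tool is an activation function that stores exponentially many patterns and is built from few parameters without ever applying one ReLU to the output of another.

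## 1 Introduction

In this paper, we ask whether the height of a network is a resource of its own or only a compact notation for depth. Height was introduced by Shen, Yang, and Zhang [1]. In their NestNets, the activation functions are networks, whose activation functions are again networks, and so on through $s$ levels. The parameters of an activation are counted once, however many neurons use it. They proved that height $s$ and $\mathcal O(n)$ parameters give error $\mathcal O(n^{-(s+1)/d})$ for Lipschitz functions on $[0,1]^d$, whereas standard ReLU networks stop at $n^{-2/d}$.

In that construction, each level calls the level below it about $n$ times in succession. After all activations are substituted, the network has $L\approx n^s$ layers of ReLUs, and its error is $(nL)^{-1/d}$. Looping $n$ small modules for $L$ steps gives the same order [10]. The known advantage of height is therefore fully explained by the depth it hides.

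To separate the two effects, we prescribe this **unfolded depth** $L$ as well as $n$ and $s$. It turns out that height still helps a great deal, even when $L$ is $1$ or $2$. Table 1 gives a comparison.

**Table 1.** Worst-case error on the Hölder ball of order $r$ with $\mathcal O(n)$ parameters.

| network | unfolded depth | error | reference |
|---|---|---|---|
| standard, shallow | $1$ | between $(n\ln n)^{-r/d}$ and $n^{-r/d}$, for $r\le\frac{d+3}2$ | [14] |
| standard, deep | order $n$ | $n^{-2r/d}$ | [15, 18, 19] |
| NestNet of fixed height $s$ | order $n^s$ | $\mathcal O(n^{-(s+1)r/d})$, for $r\le1$ | [1] |
| NestNet of height $\le n$ | $1$ | $n^{-2r/d}+n^{-r/(d-1)}$ | this paper |
| NestNet of height $\le n$ | $2$ | $n^{-2r/d}$ | this paper |
| NestNet of height $\le s$ | $L\ge2$ | $(nLs\ln(en/s))^{-r/d}$ | this paper |

We make three contributions. First, we find the sharp joint rate in the number of parameters, the height, and the unfolded depth. Second, we settle the case of one ReLU layer, where nesting attains the best rate possible for any activation function when $d\ge2$. Third, we show that on an interval height alone suffices: width two and depth one at every level already give the rate of very deep networks.

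Section 2 states the results, outlines the proofs, and reviews related work. Section 3 works out the width-two example, and Section 4 concludes. The remaining proofs are in the appendix.

## 2 Main results and related work

### 2.1 Main results

Let $\sigma(t)=\max\{0,t\}$. We use the definition of [1]. The NestNets of height $0$ are $\sigma$ and the identity, and they have no parameters. A NestNet of height at most $s$ has the form
$$\phi=\mathcal L_m\circ\vec g_m\circ\cdots\circ\mathcal L_1\circ\vec g_1\circ\mathcal L_0,\qquad m\ge0.$$
Here the $\mathcal L_i$ are affine, and each $\vec g_i$ acts coordinatewise by members of one finite list of scalar NestNets of height at most $s-1$. The parameters of $\phi$ are all entries of the $\mathcal L_i$, together with the parameters of each member of the list.

Define the unfolded depth by
$$\operatorname{dep}(\mathrm{id})=0,\qquad \operatorname{dep}(\sigma)=1,\qquad \operatorname{dep}(\phi)=\sum_{i=1}^m\max_{\varrho\in\vec g_i}\operatorname{dep}(\varrho).$$
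This is the largest number of ReLUs on a path from input to output after all substitutions. Let $\mathcal{NN}_{s,L}\{n\}$ be the set of functions realized with height at most $s$, unfolded depth at most $L$, and at most $n$ parameters.

Write $r=m+\alpha$ with an integer $m\ge0$ and $\alpha\in(0,1]$. Let $\mathcal H^r$ consist of the functions on $\mathbb R^d$ whose derivatives of order at most $m$ are bounded by $1$, and whose derivatives of order $m$ are $\alpha$-Hölder with constant $1$. Put
$$\mathcal E_p(n,s,L)=\sup_{f\in\mathcal H^r}\ \inf_{\phi\in\mathcal{NN}_{s,L}\{n\}}\|f-\phi\|_{L^p([0,1]^d)}.$$
The symbol $\asymp$ means equality up to factors depending only on $r$ and $d$.

**Theorem 2.1.** *For every $d\in\mathbb N^+$ and $r>0$, there are $s_0\in\mathbb N^+$ and $c>0$ such that*
$$\mathcal E_p(n,s,L)\asymp\big(n\,L\,s\ln(en/s)\big)^{-r/d}$$
*for all $p\in[1,\infty]$ and all integers with $s_0\le s\le n$ and $2\le L\le(en/s)^{cs}$.*

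Some restriction on $L$ is necessary, since no such NestNet has unfolded depth above $(en/s)^s$ (Section F.1). We take $s_0\ge1/c$, so that $L=2$ is always allowed.

**Theorem 2.2.** *For every $d\in\mathbb N^+$ and $r>0$, there is $s_0\in\mathbb N^+$ such that*
$$\mathcal E_p(n,s,1)\asymp\big(n\,s\ln(en/s)\big)^{-r/d}+n^{-r/(d-1)}$$
*for all $p\in[1,\infty]$ and $s_0\le s\le n$. For $d=1$, the second term is omitted.*

Taking $s=n$ leaves the height unrestricted. Two ReLU layers then give $n^{-2r/d}$ in every dimension. One layer gives $n^{-2r}$ for $d=1$ and $n^{-r/(d-1)}$ for $d\ge2$.

The upper bounds extend to continuous functions. Let $\omega_f$ be the modulus of continuity for the Euclidean distance.

**Corollary 2.3.** *Let $(n,s,L)$ satisfy the conditions of Theorem 2.1 or 2.2 with $r=1$, and let $\varepsilon$ be the right-hand side of that theorem. For every $f\in C([0,1]^d)$, some $\phi\in\mathcal{NN}_{s,L}\{n\}$ satisfies $\|f-\phi\|_{L^\infty([0,1]^d)}\le C_d\,\omega_f(\varepsilon)$.*

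In the last result, only the height grows.

**Theorem 2.4.** *For every $f\in C([0,1])$ and $n\in\mathbb N^+$, there are signs $\epsilon_i$, integers $b_i$, and reals $a,b,b'$ such that the recursion*
$$\varrho_0=\sigma,\qquad \varrho_i(t)=\varrho_{i-1}(t)+\epsilon_i\,\varrho_{i-1}(t-b_i),\qquad i=1,\dots,4n+1,$$
*gives $|a\,\varrho_{4n+1}(n^2x+b)+b'-f(x)|\le2\,\omega_f(n^{-2})$ on $[0,1]$. This NestNet has width two and depth one at every level, and $28n+7$ parameters.*

### 2.2 Sketch of proving Theorems 2.1 and 2.2

The upper bounds have three main steps.

1. A sub-network with one hidden layer forms a linear combination of translates of its activation. Nesting such sub-networks therefore multiplies polynomials in the shift operator. We find a product of short polynomials whose coefficient sequence contains every pattern that can be described by about $H=s\ln(en/s)$ bits. The resulting activation is a dictionary, and the bias of a neuron selects one entry.

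2. A function in $\mathcal H^r$ is described to accuracy $K^{-r}$ by $\mathcal O(K^d)$ bits. One layer can use $n$ dictionary entries. With $L$ layers, each parameter can hold about $L$ addresses. This gives $K^d\asymp nLH$.

3. It remains to pass from one variable to $d$ variables. For $L\ge2$, one layer computes a cell index, and a $d$-fold finite difference cancels the output exactly wherever that index is unreliable. For $L=1$, we expand the target in $\mathcal O(K^{d-1})$ ridge functions and round the expansion to $\mathcal O(K^d)$ bits.

The lower bounds come from counting sign patterns and, for $L=1$, from the number of available directions.

### 2.3 Related work

**Discussion from an approximation perspective.** The rate $n^{-2r/d}$ for deep ReLU networks is due to Yarotsky [18] for $r\le1$. Higher smoothness is treated in [19] and, without logarithmic loss, in [15]. These constructions use bit extraction [4]. A standard network of depth $L$ has VC dimension $\mathcal O(nL\ln n)$ [3], so it needs $L\gtrsim n/\ln n$ to reach that rate. Our networks with $L\le2$ use no bit extraction. For larger $L$, we combine the dictionary with the extraction of large digits as in [3] and with iteration by nesting as in [1].

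The ridge rate $n^{-r/(d-1)}$ is due to Maiorov [12], and we use the lower bound of Geuchen, Salanevich, Schavemaker, and Voigtlaender [6]. Our directions come from the pseudo-polar grid [2]. Our rounding uses partial coloring [11]; Siegel [16] earlier used discrepancy methods to remove logarithms from uniform approximation by shallow networks. Describing smooth functions by a bounded number of bits per cell goes back to Kolmogorov and Tikhomirov [9].

**Discussion from a parameter-sharing perspective.** Zhang, Lu, and Zhao [21] obtain error $\mathcal O(L^{-1/d})$ for Lipschitz functions by repeating one block $L$ times. Sharp laws were recently found by Zhang [20] for affinely generated weights and by Liang and Chen [10] for looped modules. In these constructions, as in [1], the gain from sharing comes with growing depth. Theorem 2.1 improves the looped rate $(nL)^{-1/d}$ by the factor $H^{-1/d}$, where $H$ can be as large as $n$, at the same order of depth and parameter count.

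Zhou [22] factors a long convolution filter into short ones, using about as many parameters as the filter has coefficients. We prescribe only a window of the product, which reduces the cost to a square root. The device that separates the window from the other terms is Kronecker substitution, also familiar from reductions to subset sum [8]. The notion of height in [23] refers to links within a layer and is a different one.

**Connection to trainable activation functions.** Maiorov and Pinkus [13] place a dense family of profiles in successive windows of one activation function. This attains the ridge rate, but the description of the activation is not counted. Yarotsky [17] gains a logarithmic factor by storing all short patterns in a ReLU network, paying for each pattern. Our dictionary follows these two ideas. The new point is its cost: nesting produces $e^{\Omega(H)}$ entries from $\mathcal O(n)$ parameters, within a single layer of ReLUs.

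## 3 An explicit example

For $a\in\mathbb R$, let $z^a$ denote the shift $(z^a\psi)(t)=\psi(t-a)$. If $F$ is a linear combination of $m$ shifts, then $F\psi$ is a network with $m$ hidden neurons activated by $\psi$. Hence
$$\psi\in\mathcal{NN}_{s,1}\{n\}\quad\Longrightarrow\quad F\psi\in\mathcal{NN}_{s+1,1}\{n+3m+1\}.\tag{1}$$
A product of such operators is applied one factor at a time, so its cost is governed by the sum of their numbers of terms.

**Lemma 3.1.** *Let $F$ be a Laurent polynomial in auxiliary variables $v_1,\dots,v_m$ whose coefficients are linear combinations of shifts, and let $F_0$ be its constant term. Let $\psi$ be constant near $+\infty$ and constant near $-\infty$, and let $R>0$. For every large integer $T$, the substitution $v_i=z^{T^i}$ makes $F\psi-F_0\psi$ constant on $[-R,R]$. The constant is zero if $\psi$ has compact support.*

*Proof.* A nonconstant monomial $\prod_i v_i^{a_i}$ becomes the shift by $\sum_i a_iT^i$, whose modulus tends to infinity with $T$. There are finitely many such terms. ∎

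*Proof of Theorem 2.4.* Let $\omega=\omega_f(n^{-2})$ and $y_0=f(0)$. If $|y_m-f(m/n^2)|\le\omega$, then $|y_m-f((m+1)/n^2)|\le2\omega$. We can therefore choose bits $\theta_m$ successively so that $y_{m+1}=y_m+(2\theta_m-1)\omega$ is within $\omega$ of $f((m+1)/n^2)$. The piecewise linear interpolant of these values is within $2\omega$ of $f$. It equals
$$f(0)+\omega\,(P\psi)(n^2x),\qquad P=\sum_{m<n^2}(2\theta_m-1)z^m,\qquad\psi=(1-z)\sigma.$$

Introduce auxiliary variables $v,w,u_0,\dots,u_{n-1}$, put $U_i=\prod_{j<n}u_j^{\theta_{in+j}}$, and set
$$F=v^{-1}w^{-1}\prod_{i<n}\big(1+vz^{in}U_i^{-1}\big)\prod_{j<n}(1+wz^ju_j)(1-wz^ju_j^{-1})(1+u_j).$$
The part of $F$ free of $v$ and $w$ is
$$\sum_{i,j<n}z^{in+j}\,U_i^{-1}\,(u_j-u_j^{-1})\prod_{l<n}(1+u_l).$$
The coefficient of $U_i$ in $u_j\prod_l(1+u_l)$ is $\theta_{in+j}$. Its coefficient in $u_j^{-1}\prod_l(1+u_l)$ is $1-\theta_{in+j}$. Hence $F_0=P$.

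By Lemma 3.1, after substitution $F\psi$ and $P\psi$ differ by a constant on $[0,n^2]$. The $4n$ binomials of $F$ and the factor $1-z$ give the recursion, with seven parameters per level. The shift $v^{-1}w^{-1}$ is absorbed into $b$, and the constant into $b'$. ∎

## 4 Conclusion

At a prescribed unfolded depth $L\ge2$, height multiplies the effective size $nL$ of a network by $s\ln(en/s)$. It can therefore replace all but two layers of an optimal deep ReLU network, and all but one when $d\le2$.

These results concern the number of parameters. The unfolded networks can be exponentially wide, their parameters are large or need high precision, and we make no claim about training. Our upper bounds leave open the heights below $s_0$ and the depths between $(en/s)^{cs}$ and $(en/s)^s$.

## References

1. Z. Shen, H. Yang, S. Zhang. Neural network architecture beyond width and depth. NeurIPS, 2022. arXiv:2205.09459.
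2. A. Averbuch, R. Coifman, D. Donoho, M. Israeli, Y. Shkolnisky. A framework for discrete integral transformations I: the pseudopolar Fourier transform. *SIAM J. Sci. Comput.* 30, 2008.
3. P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR* 20, 2019.
4. P. Bartlett, V. Maiorov, R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Comput.* 10, 1998.
5. C. de Boor, K. Höllig, S. Riemenschneider. *Box Splines*. Springer, 1993.
6. P. Geuchen, P. Salanevich, O. Schavemaker, F. Voigtlaender. On best approximation by multivariate ridge functions with applications to generalized translation networks. arXiv:2412.08453.
7. P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Mach. Learn.* 18, 1995.
8. R. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.
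9. A. Kolmogorov, V. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14, 1959.
10. E. Liang, M. Chen. How much can loops replace parameters? Sharp parameter–computation frontiers for looped neural networks. arXiv:2612.29078.
11. S. Lovett, R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.* 44, 2015. arXiv:1203.5747.
12. V. Maiorov. On best approximation by ridge functions. *J. Approx. Theory* 99, 1999.
13. V. Maiorov, A. Pinkus. Lower bounds for approximation by MLP neural networks. *Neurocomputing* 25, 1999.
14. T. Mao, J. Siegel, J. Xu. Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. arXiv:2408.10996.
15. J. Siegel. Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. *JMLR* 24, 2023.
16. J. Siegel. Optimal approximation of zonoids and uniform approximation by shallow neural networks. arXiv:2307.15285.
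17. D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Netw.* 94, 2017.
18. D. Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. COLT, 2018.
19. D. Yarotsky, A. Zhevnerchuk. The phase diagram of approximation rates for deep neural networks. NeurIPS, 2020.
20. S. Zhang. Sharp approximation rates for neural networks with affine latent parameterizations. arXiv:2608.31157.
21. S. Zhang, J. Lu, H. Zhao. On enhancing expressive power via compositions of single fixed-size ReLU network. ICML, 2023.
22. D.-X. Zhou. Universality of deep convolutional neural networks. *Appl. Comput. Harmon. Anal.* 48, 2020.
23. F.-L. Fan et al. On expressivity of height in neural networks. arXiv:2305.07037.

## A Proof of main theorems

### A.1 Notation and cited results

Unless indicated otherwise, $C$ and $c$ are positive constants depending only on $r$ and $d$, and they may change from line to line. We fix the integer $k=4(d+\lceil r\rceil)$.

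Put $H=H(n,s)=s\ln(en/s)$. This function is homogeneous of degree one and increasing in $s\in(0,n]$. For $1\le s\le n$, it satisfies $\ln(en)\le H\le n$.

For a dyadic rational $a$, let $\operatorname{len}(a)$ be the least integer $\lambda\ge1$ with $2^\lambda a\in\mathbb Z$ and $|a|<2^\lambda$. If $2^\kappa a\in\mathbb Z$ for an integer $\kappa\ge0$, then
$$\operatorname{len}(a)\le1+\kappa+\log_2(1+|a|).\tag{2}$$
For a polynomial $P=\sum_ja_jz^j$ with dyadic coefficients, put $\operatorname{len}(P)=\sum_{j=0}^{\deg P}\operatorname{len}(a_j)$.

The B-spline $N_m$ is the $m$-fold convolution of the indicator of $[0,1]$. It is supported in $[0,m]$, its integer translates sum to one, and $N_{d+1}(t)=t^d/d!$ on $[0,1]$.

Besides the inequalities of Jackson and Bernstein and the Sobolev extension theorem, we use four known results.

**(F1) Quasi-interpolation** [5, Chapter III]. There is a finitely supported real sequence $(a_\alpha)_{\alpha\in\mathbb Z^d}$, depending only on $k$ and $d$, with the following property. For $0<r'\le k$, $f\in\mathcal H^{r'}$, and real $K\ge1$, the numbers $\lambda_\beta=\sum_\alpha a_\alpha f((\beta+\alpha)/K)$ satisfy
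$$\sup_{x\in\mathbb R^d}\Big|f(x)-\sum_{\beta\in\mathbb Z^d}\lambda_\beta\prod_{j=1}^dN_k(Kx_j-\beta_j)\Big|\le CK^{-r'}.$$

**(F2) Warren's bound** (see [7]). Any $m\ge1$ real polynomials of degree at most $D\ge1$ in $n$ variables take at most $(8eDm)^n$ sign vectors in $\{-1,0,1\}^m$.

**(F3) Partial coloring** [11, Theorem 4, letting $\delta\to0$]. Let $v_1,\dots,v_m\in\mathbb R^N$, $y\in[-1,1]^N$, and $\lambda_i\ge0$ with $\sum_ie^{-\lambda_i^2/16}\le N/16$. Then some $y'\in[-1,1]^N$ has at least $N/2$ coordinates equal to $\pm1$ and satisfies $|\langle y'-y,v_i\rangle|\le\lambda_i\|v_i\|_2$ for all $i$.

**(F4) Ridge lower bound** [6, Theorem 1.1]. Let $d\ge2$. For every $m\ge1$, there is a function of $W^{k,\infty}$-norm at most one on the Euclidean unit ball whose $L^1$-distance from every sum of $m$ continuous ridge functions $g(\omega\cdot x)$ is at least $c\,m^{-k/(d-1)}$.

### A.2 Detailed proof of Theorems 2.1 and 2.2

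We rely on two auxiliary theorems, proved in Sections B and F.

**Theorem A.1.** *There are $s_0,c_0,C_0>0$, depending only on $r$ and $d$, with the following property. Let $n\ge s_0^2$, $s_0\le s\le n$, and $1\le L\le e^{c_0H}$. Put*
$$K=\big\lceil(nLH)^{1/d}\big\rceil\quad\text{if }L\ge2,\qquad K=\big\lfloor\min\{(nH)^{1/d},n^{1/(d-1)}\}\big\rfloor\quad\text{if }L=1,$$
*omitting $n^{1/(d-1)}$ when $d=1$. Then every $f\in\mathcal H^r$ is within $CK^{-r}$, uniformly on the cube, of a member of $\mathcal{NN}_{s,L}\{C_0n\}$.*

**Theorem A.2.** *For $n\ge d+1$, $1\le s\le n$, and $1\le L\le e^H$, we have $\mathcal E_1(n,s,L)\ge c\,(nLH)^{-r/d}$. If $d\ge2$, we also have $\mathcal E_1(n,s,1)\ge c\,n^{-r/(d-1)}$.*

*Proof of Theorems 2.1 and 2.2.* Since $\mathcal E_1\le\mathcal E_p\le\mathcal E_\infty$, the lower bounds follow from Theorem A.2.

For the upper bounds, we may assume $s_0\ge d+1$ and $c_0\le1\le C_0$. Take $c=c_0/(2C_0)$, $n'=\lfloor n/C_0\rfloor$, and $s'=\min\{s,n'\}$. If $n'<s_0^2$, then $n$ and $L$ are bounded, and the zero function suffices. Otherwise,
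$$H(n',s')\ge H(n',sn'/n)=(n'/n)H\ge H/(2C_0).$$
Hence Theorem A.1 applies to $(n',s',L)$ and gives the asserted error with at most $n$ parameters. ∎

*Proof of Corollary 2.3.* We may assume $\omega:=\omega_f(\varepsilon)>0$. On the cube, $|f(x)-f(y)|\le\omega(1+\|x-y\|_2/\varepsilon)$. Thus
$$g(x)=\min_{y\in[0,1]^d}\{f(y)+\omega\|x-y\|_2/\varepsilon\}$$
is $(\omega/\varepsilon)$-Lipschitz and satisfies $f-\omega\le g\le f$. Extend $g$ from the cube by nearest-point projection. Approximate $\varepsilon(g-g(0))/(\sqrt d\,\omega)\in\mathcal H^1$ within $C\varepsilon$, and undo the normalization in the last affine map. ∎

## B Proof of Theorem A.1

### B.1 Building blocks and key propositions

For $h,q\in\mathbb N^+$, put $Q=5^{hq}$, $W=h\,16^q$, and
$$\Sigma(z)=\sum_{j<Q}z^j=\prod_{i<h}\ \sum_{j<5^q}z^{j5^{qi}}.$$
By (1), applying $\Sigma(z^a)$ adds $h$ to the height and at most $4W$ parameters, and it does not change the unfolded depth. This gives two building blocks.

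*Staircases.* For $\delta\in(0,1)$, apply $\Sigma(z)$ to the ramp $(\sigma(t-1+\delta)-\sigma(t-1))/\delta$. The result $\operatorname{fl}_\delta\in\mathcal{NN}_{h+1,1}\{5W\}$ satisfies
$$\operatorname{fl}_\delta(t)=j\quad\text{for }t\in[j,j+1-\delta],\quad j=0,\dots,Q.\tag{3}$$

*Splines.* For $m\ge2$, let $\widetilde N_m=(Q^{-1}\Sigma(z^{1/Q}))^{m-2}N_2$, where $N_2=(1-z)^2\sigma$. This function is supported in $[0,m]$ and takes values in $[0,1]$. Moreover,
$$\widetilde N_m\in\mathcal{NN}_{mh,1}\{4mW\},\qquad\|\widetilde N_m-N_m\|_\infty\le m/Q.\tag{4}$$
Indeed, $Q^{-1}\Sigma(z^{1/Q})$ is a Riemann sum for convolution with the indicator of $[0,1]$. The two operators differ by at most $1/Q$ on $1$-Lipschitz functions, and neither increases sup-norms or Lipschitz constants. Telescoping gives the error bound.

The next three propositions are proved in Sections C, D, and E. The first provides the dictionary.

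**Proposition B.1.** *Let $\psi\in\mathcal{NN}_{s',1}\{n'\}$ have compact support, and let $R>0$. There are $T>0$ and $\varrho\in\mathcal{NN}_{s'+h,1}\{n'+4W\}$ such that every polynomial $P$ with dyadic coefficients and degree at most $R$ has these properties.*

*(i) If $9\operatorname{len}(P)\le hq$, then $(P\psi)(t)=\varrho(t+Ta)$ on $[-R,R]$ for some integer $0\le a<Q$.*

*(ii) On $[-R,R]$, the function $P\psi$ is a linear combination of at most $1+9\operatorname{len}(P)/(hq)$ translates of $\varrho$.*

The second fits a long sequence whose $k$-th differences have short descriptions.

**Proposition B.2.** *Let $B,D,J\in\mathbb N^+$, where $D$ is a power of $5$ and $M=BDJ\le Q$. Let $c_0,\dots,c_{M-1}$ be integers whose blocks $P_\mu=\sum_{m<B}c_{\mu B+m}z^m$ satisfy*
$$9\operatorname{len}\big((1-z)^kP_\mu\big)\le hq,\qquad0\le\mu<DJ.$$
*Let $\zeta\in\mathcal{NN}_{s',1}\{n'\}$, with $s'\ge1$, vanish outside $[0,1]$. Then there is a scalar NestNet $G$ with*
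$$G(\nu+t)=c_\nu\,\zeta(t)\quad\text{for }\nu=0,\dots,M-1\text{ and }t\in[0,\tfrac12].$$
*It has height at most $s'+(k+1)h+1$ and at most $n'+C(W+J)$ parameters. Its unfolded depth is at most $1$ if $D=1$, and at most $3D+4$ in general.*

For the third, fix a real even Schwartz function $\varphi$ whose Fourier transform $\int\varphi(t)e^{-i\xi t}dt$ equals $1$ for $|\xi|\le\pi/2$ and $0$ for $|\xi|\ge\pi$.

**Proposition B.3.** *For $f\in\mathcal H^r$ and $K\in\mathbb N^+$, there are $J\le C(K^{d-1}+\ln(2K))$ affine functions $t_j$, reals $\tau_j$, and polynomials $P_j$ with dyadic coefficients such that*
$$\Big\|f-\sum_{j=1}^J\tau_j\,(P_j\varphi)\circ t_j\Big\|_{L^\infty([0,1]^d)}\le CK^{-r},$$
$$\sum_j\operatorname{len}(P_j)\le CK^d,\qquad\sum_j|\tau_j|\,\|P_j\|_1\le CK^d.$$
*Here $\|P\|_1$ is the sum of the moduli of the coefficients.*

We now choose the parameters. Put
$$s_1=d+k+4,\qquad h=\lfloor s/s_1\rfloor,\qquad q=\lceil\log_{16}(en/s)\rceil.$$
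For $s\ge s_1$, we have
$$W\le16en,\qquad H/(6s_1)\le hq\le2H.\tag{5}$$
The hypotheses of Theorem A.1 give $H\ge H(n,s_0)\ge\frac12s_0\ln n$, and hence
$$\ln(2K)\le4\ln n+c_0H\le(8/s_0+c_0)H.$$
Given any constant $A=A(r,d)$, we can therefore take $s_0$ large and $c_0$ small so that
$$hq\ge A\ln(2K),\qquad\text{and consequently}\qquad Q\ge(2K)^A.\tag{6}$$
We use $A=36C_1+d+r$, where $C_1\ge1$ is the constant in (8) below. That constant does not depend on $s_0$ or $c_0$.

### B.2 Detailed proof for $L\ge2$

**Step 1: Quantize a spline expansion.**

Take $\lambda_\beta$ from (F1) and put $c_\beta=\lfloor K^r\lambda_\beta\rfloor$, so that $|c_\beta|\le CK^r$. At most $k^d$ tensor-product splines are nonzero at any point. Thus (4) and (6) give
$$\Big|f(x)-K^{-r}\sum_\beta c_\beta\prod_j\widetilde N_k(Kx_j-\beta_j)\Big|\le CK^{-r}.\tag{7}$$
Every index that contributes on the cube can be written uniquely as $\beta=\gamma+(k+1)\iota$, with $\gamma\in\{-k,\dots,0\}^d$ and $\iota\in\{0,\dots,K-1\}^d$. For each $\gamma$, list these $K^d$ coefficients in the order $\nu=\sum_j\iota_jK^{j-1}$, and continue the list with zeros.

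The list consists of rows of length $K$, along which only $\iota_1$ varies. A $k$-th difference of $f$ with step $(k+1)/K$ is $\mathcal O(K^{-r})$. The same is true of the corresponding differences of $\lambda_\beta$. Hence all $k$-th differences within a row are integers bounded by $C$.

**Step 2: Store the coefficients.**

Let $P_\mu$ be a block of $B$ consecutive entries. The $B+k$ coefficients of $(1-z)^kP_\mu$ are integers of modulus at most $CK^r$. At most $k(B/K+3)$ of them involve an end of the block or of a row, and the others are bounded by $C$. By (2),
$$\operatorname{len}\big((1-z)^kP_\mu\big)\le C_1\big(B+\ln(2K)\big).\tag{8}$$
Choose $B=\lfloor hq/(18C_1)\rfloor$. By (5), (6), and (8), we have $B\ge1$ and $cH\le B\le H$, and the length condition of Proposition B.2 holds.

If $L<8$, let $D=1$. Otherwise, let $D$ be the largest power of $5$ with $3D+5\le L$. In both cases, $L/20\le D\le L$. Then $J=\lceil K^d/(BD)\rceil$ is at most $Cn$, and
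$$BDJ\le K^d+LH\le2K^d\le Q.$$
Apply Proposition B.2 to each list, with $\zeta(t)=\widetilde N_{d+1}((d+1)t)$. We obtain functions $G_\gamma$ with at most $Cn$ parameters, height at most $(d+k+2)h+1$, and unfolded depth at most $L-1$.

**Step 3: Construct the final network.**

Let $b=\Sigma(z^{k+1})\widetilde N_k$, which is a sum of splines with disjoint supports. Put
$$b_{\gamma,j}(x)=b(Kx_j-\gamma_j),\qquad y_\gamma(x)=\sum_{j=1}^dK^{j-1}\operatorname{fl}_{1/(k+1)}\Big(\frac{Kx_j-\gamma_j}{k+1}\Big),$$
and define
$$\phi(x)=d^dK^{-r}\sum_\gamma\ \sum_{S\subseteq\{1,\dots,d\}}(-1)^{d-|S|}\,G_\gamma\Big(y_\gamma(x)+\frac1{d(d+1)}\sum_{j\in S}b_{\gamma,j}(x)\Big).$$
The outer network has two hidden layers of bounded width, and the activations of its first layer have unfolded depth one. Hence $\phi\in\mathcal{NN}_{s,L}\{Cn\}$.

**Step 4: Estimate the error.**

Fix $\gamma$ and a point $x$ in the cube, and write $b_j=b_{\gamma,j}(x)\in[0,1]$.

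Suppose first that some $b_j=0$. For every $S$ not containing $j$, the terms indexed by $S$ and $S\cup\{j\}$ cancel, whatever the value of $y_\gamma(x)$. The terms of class $\gamma$ in (7) vanish as well.

Otherwise, there is a unique $\beta=\gamma+(k+1)\iota$ with $0<Kx_j-\beta_j<k$ for all $j$. Then $b_j=\widetilde N_k(Kx_j-\beta_j)$, and (3) shows that $y_\gamma(x)$ is the position of $c_\beta$ in its list. The sum over $S$ therefore equals
$$c_\beta\sum_S(-1)^{d-|S|}\,\widetilde N_{d+1}\Big(\frac1d\sum_{j\in S}b_j\Big)=c_\beta\Big(d^{-d}\prod_jb_j+\mathcal O(1/Q)\Big).$$
Here we used (4), the formula for $N_{d+1}$ on $[0,1]$, and the polarization identity
$$\sum_S(-1)^{d-|S|}\Big(\sum_{j\in S}b_j\Big)^d=d!\prod_jb_j.$$
Thus $\phi$ differs from the approximant in (7) by at most $C/Q\le CK^{-r}$. ∎

### B.3 Detailed proof for $L=1$

Apply (F1) in one variable to $\varphi$, with smoothness $k$ and mesh $n^{-1/2}$. Keep the terms with $|\beta|\le n$, and replace $N_k$ by $\widetilde N_k$. The result
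$$\psi(t)=\sum_{|\beta|\le n}\lambda_\beta\,\widetilde N_k(\sqrt n\,t-\beta)$$
has compact support and belongs to $\mathcal{NN}_{kh+1,1}\{Cn\}$. The omitted coefficients are $\mathcal O(n^{-k/2})$ because $\varphi$ decays rapidly. Since $K\le n^2$ and $k\ge4(d+r)$, equations (4) and (6) give
$$\|\psi-\varphi\|_{L^\infty(\mathbb R)}\le C(n^{-k/2}+1/Q)\le CK^{-d-r}.$$
Replacing $\varphi$ by $\psi$ in Proposition B.3 therefore changes the approximant by at most $CK^{-r}$.

Now apply Proposition B.1(ii), with $R$ larger than every $\deg P_j$ and every $|t_j|$ on the cube. On the cube, $\sum_j\tau_j(P_j\psi)\circ t_j$ becomes a network with one hidden layer and the single activation $\varrho$. Its width is at most
$$J+\frac9{hq}\sum_j\operatorname{len}(P_j)\le C\big(K^{d-1}+\ln(2K)+K^d/H\big)\le Cn.$$
It has at most $Cn$ parameters, height at most $(k+1)h+2\le s$, and unfolded depth one. ∎

## C Proof of Proposition B.1

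We encode polynomials by words, and then generate all words at once.

**Step 1: Encode polynomials by words.**

Give the letters $0,1,2,3,4$ the multipliers $1,z,2,\frac12,-1$, respectively. For a word $w=w_1\cdots w_l$, let $\mathrm m(w)$ be the product of its multipliers, and put
$$\Pi(w)=\sum_{j:\,w_j=0}\mathrm m(w_1\cdots w_{j-1}),\qquad\langle w\rangle=\sum_jw_j5^{j-1}.$$
In other words, the letter $0$ adds the current product to the output. Concatenation satisfies
$$\Pi(ww')=\Pi(w)+\mathrm m(w)\,\Pi(w').\tag{9}$$

Let $a$ be dyadic with $\operatorname{len}(a)=\lambda$, and write $|a|=\sum_{i=-\lambda}^{\lambda-1}a_i2^i$ with bits $a_i$. Form a word as follows.

- Write $4$ if $a<0$, and then $\lambda$ copies of $3$.
- For $i=-\lambda,\dots,\lambda-1$, write $02$ if $a_i=1$, and write $2$ if $a_i=0$.
- Write $\lambda$ copies of $3$, then $4$ if $a<0$, and finally $1$.

This word has $\Pi=a$, $\mathrm m=z$, and at most $6\lambda+3\le9\lambda$ letters. Concatenating the words of the successive coefficients of $P$ gives, by (9), a word $w$ with $\Pi(w)=P$ and at most $9\operatorname{len}(P)$ letters. Appending copies of the letter $4$ does not change $\Pi(w)$.

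**Step 2: Generate all words of length $hq$.**

Choose $T>R$ so that the finitely many functions $\Pi(w)\psi$, for words $w$ of length $hq$, are supported in $(-(T-R),T-R)$. With auxiliary variables $v_0,\dots,v_h$, define
$$F_i=\sum_{w\text{ of length }q}z^{T5^{q(i-1)}\langle w\rangle}\Big(\mathrm m(w)+\Pi(w)\,v_i+v_{i-1}^{-1}v_i\Big),\qquad F=v_h^{-1}F_1\cdots F_h.$$
Each $F_i$ has at most $5^q(q+2)\le16^q$ terms.

To expand $F$, we choose in each factor a word $w^{(i)}$ and one of the three summands. The choice contributes to the constant term exactly when the following conditions hold.

- The first factor does not use the third summand (exponent of $v_0$).
- For $1\le i<h$, factor $i+1$ uses the third summand if and only if factor $i$ uses the second or the third (exponent of $v_i$).
- The last factor uses the second or the third summand (exponent of $v_h$).

So exactly one factor uses the second summand, all earlier factors use the first, and all later factors use the third. By (9),
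$$\sum_{i=1}^h\mathrm m(w^{(1)})\cdots\mathrm m(w^{(i-1)})\,\Pi(w^{(i)})=\Pi(w^{(1)}\cdots w^{(h)}).$$
The constant term of $F$ is therefore $\sum_wz^{T\langle w\rangle}\Pi(w)$, summed over all words of length $hq$.

Substitute shifts for the auxiliary variables by Lemma 3.1, using the interval $[-R-TQ,R+TQ]$, and put $\varrho=F\psi$. By (1), $\varrho\in\mathcal{NN}_{s'+h,1}\{n'+4W\}$. The integers $\langle w\rangle$ are distinct and lie in $[0,Q)$, so the choice of $T$ gives
$$\varrho(t+T\langle w\rangle)=(\Pi(w)\psi)(t)\quad\text{for }|t|\le R.\tag{10}$$

**Step 3: Conclude.**

Run Step 2 with $2R$ in place of $R$. Part (i) follows from (10) after padding the word of $P$ to length $hq$.

For (ii), pad that word and cut it into at most $1+9\operatorname{len}(P)/(hq)$ pieces of length $hq$. By (9), each piece $w$ with $\Pi(w)\ne0$ contributes a term $\pm2^az^j\Pi(w)$ to $P$, where $a\in\mathbb Z$ and $0\le j\le\deg P\le R$. By (10), this term applied to $\psi$ equals $\pm2^a\varrho(t-j+T\langle w\rangle)$ on $[-R,R]$. ∎

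## D Proof of Proposition B.2

Put $\psi=\Sigma(z)^k\zeta$. Since $(1-z)\Sigma(z)=1-z^Q$, we have
$$(1-z)^kP_\mu\psi=(1-z^Q)^kP_\mu\zeta=P_\mu\zeta\quad\text{on }(-\infty,Q].$$
Proposition B.1(i), with $R=M+k$, gives an activation $\varrho$ and integers $0\le a_\mu<Q$ such that
$$\varrho(t+Ta_\mu)=(P_\mu\zeta)(t)\quad\text{for }|t|\le M.\tag{11}$$
This activation has height at most $s'+(k+1)h$, unfolded depth at most one, and at most $n'+CW$ parameters.

If $D=1$, take $G(y)=\sum_{\mu<J}\varrho(y-\mu B+Ta_\mu)$. On $[0,M]$ it equals $\sum_\nu c_\nu\zeta(y-\nu)$, as required.

Now let $D>1$, and write $\operatorname{fl}=\operatorname{fl}_\delta$ with $\delta=Q^{-D}/2$. A standard ReLU network $\tau$ with one hidden layer and $\mathcal O(J)$ parameters interpolates the values
$$\tau(i)=\sum_{j<D}a_{iD+j}Q^{-j-1},\qquad i=0,\dots,J-1.$$

Define a scalar function $\Gamma(u)$ by computing in turn
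$$j=\operatorname{fl}(u),\quad\xi=u-j,\quad\xi'=Q\xi-\operatorname{fl}(Q\xi),\quad\Gamma(u)=\sigma(j-1+\xi')+\sigma(\xi-j).$$
Let $u\in[0,D)$ be a multiple of $Q^{-D}$. By (3), $j$ and $\xi$ are its integer and fractional parts, and $\xi'$ is the fractional part of $Q\xi$. Thus $\Gamma(u)=u$ if $j=0$, and $\Gamma(u)=j-1+\xi'$ if $j\ge1$. The $D$-fold iterate $\Gamma^{\circ D}$ consequently maps $j+\xi$ to the fractional part of $Q^j\xi$.

The function $\Gamma$ has height at most $h+2$, unfolded depth three, and $\mathcal O(W)$ parameters. Write $D=D_1\cdots D_h$ with integers $D_i\le5^q$. Iterating a scalar function $D_i$ times takes one more level of nesting and $2D_i+2$ more parameters. Hence $\Gamma^{\circ D}$ has height at most $2h+2$, unfolded depth $3D$, and $\mathcal O(W)$ parameters.

Finally, define $G(y)$ by
$$\mu=\operatorname{fl}(y/B),\qquad i=\operatorname{fl}\big(y/(BD)\big),$$
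$$a=\operatorname{fl}\big(Q\,\Gamma^{\circ D}(\mu-iD+\tau(i))\big),\qquad G(y)=\varrho(y-\mu B+Ta).$$
Let $y=\nu+t$ with $t\in[0,\frac12]$. Since $\delta\le1/(2BD)$, equation (3) gives $\mu=\lfloor\nu/B\rfloor$ and $i=\lfloor\mu/D\rfloor$. Then $a=a_\mu$, and (11) gives $G(y)=c_\nu\zeta(t)$.

The outer network of $G$ has bounded width and five hidden layers, activated by $\operatorname{fl}$, $\tau$, $\Gamma^{\circ D}$, $\operatorname{fl}$, and $\varrho$, with identity neurons carrying the other values. Its unfolded depth is at most $3D+4$, and its height and parameter count are as stated. ∎

## E Proof of Proposition B.3

### E.1 Lemmas for proving Proposition B.3

The first lemma writes a trigonometric polynomial as a ridge sum with small coefficients. Throughout, degree means degree in each variable, and the period is $2\pi$.

**Lemma E.1.** *Let $K\in\mathbb N^+$, and let $g$ be a real trigonometric polynomial of degree at most $K$. There are $J=d(4K+1)^{d-1}$ affine functions $t_j$ with $\|\nabla t_j\|_2\le CK$ and reals $c_{j,m}$, $0\le m<8dK$, such that*
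$$\sum_{j,m}|c_{j,m}|\le CK^{(d+1)/2}\|g\|_\infty$$
*and, for every $A>0$,*
$$\Big\|g-\sum_{j,m}c_{j,m}\varphi(t_j-m)\Big\|_{L^\infty([0,1]^d)}\le C_AK^{-A}\|g\|_\infty.$$

*Proof.* Assume $\|g\|_\infty\le1$, and use normalized $L^2$-norms on the circle. We first find vectors $\omega_j\in[-2,2]^d$ and real univariate trigonometric polynomials $g_j$ of degree at most $K$ such that
$$\sum_j\|g_j\|_2^2\le C,\qquad\Big|g(x)-\sum_jg_j(\omega_j\cdot x)\Big|\le C_AK^{-A}\ \text{ on the cube}.\tag{12}$$

For $d=1$ this is trivial. For $d\ge2$, divide the nonzero frequencies into $d$ classes according to their first coordinate of largest modulus. By symmetry, it suffices to treat the first class, whose frequencies $(l,l')$ satisfy $l\ne0$ and $\|l'\|_\infty\le|l|\le K$.

Fix $\chi\in C_c^\infty((-\pi,\pi)^{d-1})$ equal to $1$ on $[-1,1]^{d-1}$, and let $\widehat\chi(\xi)=(2\pi)^{1-d}\int\chi(y)e^{-i\xi\cdot y}dy$. The Fourier series of $\chi(y)e^{i\xi\cdot y}$ gives
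$$e^{i\xi\cdot y}=\sum_{j\in\mathbb Z^{d-1}}\widehat\chi(j-\xi)e^{ij\cdot y},\qquad y\in[-1,1]^{d-1}.$$
Write $x=(x_1,x')$, and take $y=lx'/K$ and $\xi=Kl'/l$. Then
$$e^{i(lx_1+l'\cdot x')}=\sum_j\widehat\chi(j-Kl'/l)\,e^{il(x_1+j\cdot x'/K)}.$$
Since $\|\xi\|_\infty\le K$, the terms with $\|j\|_\infty>2K$ contribute at most $C_AK^{-A-d}$. For the remaining $j$, set $\omega_j=(1,j/K)$ and
$$g_j(t)=\sum_le^{ilt}\sum_{l'}\widehat g(l,l')\,\widehat\chi(j-Kl'/l),$$
where the sums run over the first class. There are at most $(2K+1)^d$ Fourier coefficients, each of modulus at most one, so the total truncation error is at most $C_AK^{-A}$.

For fixed $l$, the points $Kl'/l$ are $1$-separated. The matrix $(\widehat\chi(j-Kl'/l))_{j,l'}$ therefore has bounded absolute row and column sums, and hence bounded $\ell^2$ operator norm. Parseval's identity gives $\sum_j\|g_j\|_2^2\le C$. Collecting the $d$ classes, taking real parts, and adding $\widehat g(0)$ to one $g_j$ proves (12).

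Next we sample each $g_j$. Poisson summation gives $\sum_{m\in\mathbb Z}e^{i\xi m}\varphi(t-m)=e^{i\xi t}$ for $|\xi|\le\pi/2$. Hence
$$g_j(\omega_j\cdot x)=\sum_{m\in\mathbb Z}c_{j,m}\varphi(t_j(x)-m),$$
where
$$t_j(x)=\frac{2K}\pi\,\omega_j\cdot x+4dK,\qquad c_{j,m}=g_j\Big(\frac{\pi(m-4dK)}{2K}\Big).$$
On the cube, $t_j\in[2dK,6dK]$. Also $|c_{j,m}|\le C\sqrt K$. By the rapid decay of $\varphi$, discarding all $m\notin[0,8dK)$ costs at most $C_AK^{-A}$ in total.

The discrete Parseval identity gives $\sum_{0\le m<8dK}c_{j,m}^2=8dK\|g_j\|_2^2$. So the $\mathcal O(K^d)$ retained coefficients have squares summing to at most $CK$. The Cauchy–Schwarz inequality completes the proof. ∎

The second lemma rounds the coefficients, using on average at most one binary digit after the point.

**Lemma E.2.** *Let $K\in\mathbb N^+$ and $N\ge K^d$. Suppose that $\Phi:[0,1]^d\to\mathbb R^N$ satisfies $\|\Phi(x)\|_2\le\Lambda$ and $\|\Phi(x)-\Phi(y)\|_2\le\Lambda K\|x-y\|_\infty$. For every $a\in\mathbb R^N$, there are integers $\kappa_i\ge0$ and numbers $\widetilde a_i\in2^{-\kappa_i}\mathbb Z$ such that*
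$$\sum_i\kappa_i\le N,\qquad|\widetilde a_i-a_i|\le2,\qquad\sup_x|\langle\widetilde a-a,\Phi(x)\rangle|\le C\Lambda.$$

*Proof.* Choose $\nu_*$ with $2^{\nu_*}\ge\sqrt N$. For $0\le\nu\le\nu_*$, let $X_\nu$ be the grid of mesh $2^{-\nu}/K$ in the cube. Put $V_0=\Phi(X_0)$. For $\nu\ge1$, let $V_\nu$ consist of the vectors $\Phi(x)-\Phi(x')$, where $x\in X_\nu$ and $x'$ is one nearest point of $X_{\nu-1}$. Then $|V_\nu|\le2^{(\nu+1)d}N$, and the vectors in $V_\nu$ have norm at most $2^{-\nu}\Lambda$. Each $\Phi(x)$ is a sum of one vector from each $V_\nu$ and a remainder of norm at most $\Lambda/\sqrt N$.

We modify $a$ in rounds $j=0,1,\dots$. At the start of round $j$, exactly $n_j=\lfloor2^{-j}N\rfloor$ coordinates are active, and we stop when $n_j=0$. Each active coordinate lies between two consecutive points of $2^{-j}\mathbb Z$. Rescale these intervals to $[-1,1]$.

Apply (F3) to the vectors of all the $V_\nu$, restricted to the active coordinates, with thresholds
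$$\lambda_{\nu,j}=4\sqrt{(\nu+1)(d+1)+j+5}.$$
This is allowed because $N\le2^{j+1}n_j$, so that
$$\sum_\nu|V_\nu|e^{-\lambda_{\nu,j}^2/16}\le n_j\sum_{\nu\ge0}2^{-\nu-5}=n_j/16.$$
At least half of the active coordinates land in $2^{-j}\mathbb Z$. Freeze exactly $\lceil n_j/2\rceil$ of those, and give them $\kappa_i=j$.

Round $j$ moves each coordinate by at most $2^{-j}$, and $\sum_i\kappa_i=\sum_{j\ge1}n_j\le N$. Finally,
$$|\langle\widetilde a-a,\Phi(x)\rangle|\le2\Lambda+\Lambda\sum_{\nu,j\ge0}2^{-j-1}2^{-\nu}\lambda_{\nu,j}\le C\Lambda.\qquad∎$$

### E.2 Detailed proof of Proposition B.3

**Step 1: Treat one scale.**

Let $g$ have degree at most $K$ and $\|g\|_\infty\le\Theta$, where $\Theta>0$, and let $\delta\in(0,1]$. Apply Lemma E.1 with $A=2r$, and put $\Phi(x)=(\varphi(t_j(x)-m))_{j,m}$. This vector has $N$ coordinates, where $K^d\le N\le CK^d$. Since $\sum_m\varphi(t-m)^2$ and $\sum_m\varphi'(t-m)^2$ are bounded, Lemma E.2 applies with $\Lambda=CK^{(d-1)/2}$.

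Put $\tau=\delta\Theta K^{-(d-1)/2}$, round the vector $(c_{j,m}/\tau)$ to $(\widetilde a_{j,m})$, and let $P_j=\sum_m\widetilde a_{j,m}z^m$. Then
$$\Big\|g-\tau\sum_j(P_j\varphi)\circ t_j\Big\|_{L^\infty([0,1]^d)}\le C\Theta(\delta+K^{-2r}).\tag{13}$$
Moreover, $\sum_{j,m}|\widetilde a_{j,m}|\le CK^d/\delta$. By (2) and the concavity of the logarithm,
$$\sum_j\operatorname{len}(P_j)\le CK^d\ln(2/\delta),\qquad\tau\sum_j\|P_j\|_1\le C\Theta K^{(d+1)/2}.\tag{14}$$

**Step 2: Sum over scales.**

We may assume $K=2^{\ell_1}$ with $\ell_1\ge1$. Put $\ell_0=\lceil\ell_1/2\rceil$. After multiplication by a cutoff and periodization, which do not change $f$ on the cube, Jackson's theorem gives real trigonometric polynomials $f_\ell$ of degree at most $2^\ell$ with $\|f-f_\ell\|_\infty\le C2^{-\ell r}$.

Apply Step 1 at degree $2^\ell$ to the following functions.

- For $\ell=\ell_0$, take $f_{\ell_0}$, with $\Theta=C$ and $\delta=K^{-r}$.
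- For $\ell_0<\ell\le\ell_1$, take $f_\ell-f_{\ell-1}$, with $\Theta=C2^{-\ell r}$ and $\delta=2^{-(r+1)(\ell_1-\ell)}$.

These functions sum to $f_{\ell_1}$. By (13), the total error is at most
$$CK^{-r}+CK^{-r}\sum_{\ell\le\ell_1}2^{-(\ell_1-\ell)}+C\sum_{\ell\ge\ell_0}2^{-2r\ell}\le CK^{-r}.$$
By (14), the total length is at most
$$C2^{\ell_0d}\ell_1+C\sum_{\ell\le\ell_1}2^{\ell d}(1+\ell_1-\ell)\le CK^d.$$
The weighted coefficient sum is at most $CK^{(d+1)/2}\le CK^d$. The number of affine functions is at most $C\sum_{\ell=\ell_0}^{\ell_1}2^{\ell(d-1)}\le C(K^{d-1}+\ell_1)$. ∎

## F Proof of Theorem A.2

### F.1 The bound $(nLH)^{-r/d}$

We adapt the layer-by-layer counting argument of [3, 4] to nested parameters.

**Step 1: Bound the size of the unfolded network.**

A NestNet with at most $n$ parameters contains at most $n$ sub-networks and at most $n$ hidden neurons in all. Its architecture is specified by listing the activation of each neuron, with separators between layers and between sub-networks. There are thus at most $(n+5)^{3n}$ architectures.

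Fix one, and let $m_i$ be the total number of hidden neurons at the $i$-th level of nesting. Unfolding creates at most
$$\sum_{j\le s}m_1\cdots m_j\le\prod_{i\le s}(1+m_i)\le(1+n/s)^s\le e^H$$
copies of neurons. It creates at most $2e^H+1\le3e^H$ copies of affine maps. Its ReLUs can be arranged in $L$ layers, each depending only on earlier ones.

**Step 2: Count sign patterns.**

Fix $M$ inputs. Suppose that the signs of all ReLU arguments in the first $\ell-1$ layers are fixed at these inputs. The at most $Me^H$ arguments in layer $\ell$ are then polynomials in the $n$ parameters. Their degrees are at most $3e^H$, because each affine map raises the degree by at most one.

Apply (F2) to the $L$ layers in turn, and then to the output. The number $Z$ of sign vectors of $\mathcal{NN}_{s,L}\{n\}$ at the $M$ inputs satisfies
$$\ln Z\le3n\ln(n+5)+n(L+1)\ln\big(24e\,Me^{2H}\big)\le CnL(H+\ln M).$$
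Take $M=K^d$ with $K=\lceil(AnLH)^{1/d}\rceil$ and $A\ge1$. Since $n$, $L$, and $H$ are all at most $e^H$, we get $\ln Z\le C(1+\ln A)nLH$. For a large constant $A$, it follows that
$$Z\le\tfrac12e^{M/8}.\tag{15}$$

**Step 3: Test against bumps.**

Fix $\eta\in C_c^\infty((0,1)^d)$ equal to $1$ on $I=[\frac14,\frac34]^d$. For a small constant $c_1$, all the functions
$$f_\theta(x)=c_1K^{-r}\sum_{\beta\in\{0,\dots,K-1\}^d}\theta_\beta\,\eta(Kx-\beta),\qquad\theta\in\{\pm1\}^M,$$
belong to $\mathcal H^r$. Choose arbitrary networks $\phi_\theta\in\mathcal{NN}_{s,L}\{n\}$. For $u\in I$, let $\Delta(\theta,u)$ count the indices $\beta$ with $\theta_\beta\,\phi_\theta((\beta+u)/K)\le0$.

By Hoeffding's inequality, at most $2^Me^{-M/8}$ vectors $\theta$ differ from a given sign vector in at most $M/4$ places. Thus (15) shows that, for each $u$, at least half of the $\theta$ have $\Delta(\theta,u)>M/4$. On the other hand,
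$$\|f_\theta-\phi_\theta\|_{L^1}\ge\frac{c_1K^{-r}}M\int_I\Delta(\theta,u)\,du.$$
Averaging over $\theta$ gives $\mathcal E_1(n,s,L)\ge2^{-d-3}c_1K^{-r}\ge c\,(nLH)^{-r/d}$. ∎

### F.2 The bound $n^{-r/(d-1)}$

If the unfolded depth is at most one, then at most one hidden layer of the outer network contains a non-affine activation. The network is therefore a sum of at most $n$ continuous ridge functions. Let $R_n$ be the worst-case $L^1$-error of such sums on $\mathcal H^r$. It suffices to prove $R_n\ge cn^{-r/(d-1)}$. Since $r$ need not be an integer, we deduce this from (F4) at the integer order $k>r$.

Let $K=2^\ell$ satisfy $n^{1/(d-1)}\le K<2n^{1/(d-1)}$, and put $J=d(4K+1)^{d-1}$. Apply (F4) with $n+J$ ridge functions on the ball inscribed in the cube. Extend the resulting function to a periodic function $f\in C\mathcal H^k$. Its $L^1([0,1]^d)$-distance from all sums of $n+J$ continuous ridge functions is at least $cK^{-k}$.

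Let $f_i$ be Jackson approximants of $f$ of degree at most $2^i$. By Bernstein's inequality, $f_i-f_{i-1}\in C2^{i(r-k)}\mathcal H^r$. Summing over $i>\ell$ gives $f-f_\ell\in CK^{r-k}\mathcal H^r$. Hence the distance from $f-f_\ell$ to the sums of $n$ ridge functions is at most $CK^{r-k}R_n$. By Lemma E.1, $f_\ell$ is within $CK^{-k-1}$ of a sum of $J$ ridge functions. Therefore
$$cK^{-k}\le CK^{r-k}R_n+CK^{-k-1}.$$
This gives $R_n\ge cn^{-r/(d-1)}$ for all large $n$. Since $R_n$ is nonincreasing, the bound holds for every $n$ after decreasing $c$. ∎
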